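# Noise-Limited Measurement Incompatibility in Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each parameter of a variational quantum state has its own optimal observable, the symmetric logarithmic derivative, and these observables generally do not commute. We ask how much of the quantum Fisher information of a noisy circuit can then be collected in one run. We construct a single measurement whose classical Fisher matrix is at least $FR^{-1}F$, where $F$ is the quantum Fisher matrix and $R$ lists the right-logarithmic-derivative informations of the individual gates. Neither the width nor the depth of the circuit enters. The constant is optimal for every gate, so noise keeps the incompatibility bounded exactly when $R$ is finite. For Pauli noise the constant remains optimal against collective measurements on $o(\sqrt P)$ copies, where $P$ is the number of parameters. As an application, we find the asymptotic worst-case cost of measuring together the associated gradient observables when the gate angles fluctuate.

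## I. Introduction

Hybrid quantum-classical algorithms tune a parametric circuit by measuring its output, which on present devices is a mixed state. Gentini *et al.* [1] related the convergence of this procedure to the quantum Fisher information (QFI) of that state. They attached to each of the $P$ parameters a gradient observable built from the symmetric logarithmic derivative (SLD), and argued that noise can reduce its fluctuations. Their estimate adds up $P$ single-parameter contributions. However, the SLDs need not commute, and one run of the circuit supplies only one copy of the state. It is therefore natural to ask whether they can be measured together, and whether the noise in the gates has any bearing on the answer.

For one parameter the QFI is attainable [2]. For many parameters and general mixed states, the attainable fraction can vanish as the dimension grows [3]. Constant-factor guarantees are known for collective measurements on asymptotically many copies [4], for pure states [5], and for approximately low-rank states with an eigenvalue of order one [6]. A single copy of the output of a large noisy circuit, whose eigenvalues may all be exponentially small, is covered by none of these.

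The closest results concern ensembles of states. Albarelli, Branford and Rubio [7] showed that incompatibility at most doubles the Bayesian mean square loss. Lin and de Wolf [8] showed that one measurement recovers most bits of a quantum random access code. Both use the pretty good measurement, and we borrow that idea. For Gaussian angle noise, treated as a prior, it already leads to a bound quadratic in the QFI.

Here we treat arbitrary noisy gates and find the optimal constant. It is the right-logarithmic-derivative (RLD) information of the gate. This quantity is known as an upper bound in channel estimation, where it is generally not attained [9]. We show that it exactly measures how much incompatibility a circuit built from that gate can generate.

Section II sets up the problem, and Sec. III states the general results. Section IV works out the case of fluctuating angles, and Sec. V discusses the scope of the results. The proofs are in the appendices.

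## II. Variational states and their Fisher information

Consider a finite-dimensional circuit

$$
\rho(\boldsymbol\theta)=\mathcal N_P\circ\mathcal E_P^{\theta_P}\circ\cdots\circ\mathcal N_1\circ\mathcal E_1^{\theta_1}[\rho_0]. \tag{1}
$$

Each noisy gate $\mathcal E_j^{\theta_j}$ acts on part of the register and is differentiable on an open interval of $\theta_j$. The $\mathcal N_j$ are arbitrary parameter-independent channels. All quantities are evaluated at a fixed working point, on which the measurement may depend, as usual in local estimation. Inverses are taken on supports, and $\|\cdot\|$ is the operator or Euclidean norm.

The SLDs and the QFI matrix are defined by

$$
\partial_j\rho=\tfrac12\{L_j,\rho\},\qquad F_{jk}=\operatorname{Tr}[L_j\,\partial_k\rho], \tag{2}
$$

where we set the block of $L_j$ on the kernel of $\rho$ to zero. A measurement $\{M_x\}$ has probabilities $p_x=\operatorname{Tr}[M_x\rho]$ and classical Fisher matrix

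$$
\mathcal I_{jk}=\mathbb E[\ell_j\ell_k],\qquad \ell_j(x)=\operatorname{Tr}[M_x\partial_j\rho]/p_x . \tag{3}
$$

One always has $\mathcal I\le F$. We will compare the QFI per parameter, $\bar F=\operatorname{Tr}F/P$, with the accessible information per parameter, $\bar{\mathcal I}=\sup_M\operatorname{Tr}\mathcal I/P$.

For a cost $C=\operatorname{Tr}[\rho H]$, the gradient observables of Ref. [1] are

$$
g_j=\tfrac12\{L_j,H\}+\lambda_jL_j,\qquad \operatorname{Tr}[\rho g_j]=\partial_jC, \tag{4}
$$

with free real baselines $\lambda_j$. A *joint measurement* of these observables is a measurement with real labels $y_j(x)$ such that $\sum_xy_j(x)M_x=g_j$ for all $j$. We write $G^2$ for the infimum of $\mathbb E\|\boldsymbol y\|^2$ over joint measurements and baselines. This is the second moment that enters the convergence bound for stochastic gradient descent when all the $g_j$ are read in one run.

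Finally, we need two numbers that describe a single gate. For a state $\tau$ with derivative $\dot\tau$, the RLD information is

$$
r=\operatorname{Tr}[\dot\tau\,\tau^{-1}\dot\tau] \tag{5}
$$

if $\dot\tau$ is supported on the support of $\tau$, and is infinite otherwise. Let $R_j$ be the supremum of $r$ at the output of $\mathcal E_j$, over all fixed input states with ancillas. Let $c_j$ be the least $c$ for which both maps $c\,\mathcal E_j\pm\dot{\mathcal E}_j$ are completely positive.

Both numbers are finite exactly when $\dot J$ is supported on the support of the unnormalized Choi matrix $J$ of the gate. In that case $R_j=\|\operatorname{Tr}_{\rm out}\dot JJ^{-1}\dot J\|$ [9], and $R_j\le c_j^2$. The condition holds, for instance, when depolarizing noise follows the gate on each of its qubits. We disregard gates with $R_j=0$.

## III. Joint measurements with noisy operations

Suppose that all $R_j$ are finite. In Appendix A we construct, for every circuit (1), one measurement with real labels $s_j(x)$ such that

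$$
\sum_xs_j(x)M_x=L_j,\qquad \mathbb E[s_j^2]\le R_j,\qquad |s_j|\le c_j,\qquad \mathbb E[s_js_k]=0\quad(j\ne k). \tag{6}
$$

All SLDs are thus measured together, and the variance of each outcome is controlled by its own gate. This measurement satisfies

$$
\mathcal I\ \ge\ F\,\operatorname{diag}(R_1,\dots,R_P)^{-1}F . \tag{7}
$$

If one parameter drives several gates, we add their labels. Equations (6) and (7) then hold with $R_j$ and $c_j$ summed over those gates.

When all $R_j\le R$, Eq. (7) and $\operatorname{Tr}F^2\ge(\operatorname{Tr}F)^2/P$ give

$$
\bar{\mathcal I}\ \ge\ \bar F^2/R . \tag{8}
$$

If moreover $F\ge f\mathbb 1$ with $f>0$, then $\mathcal I^{-1}\le(R/f)F^{-1}$. One single-copy measurement then meets the quantum Cramér–Rao bound within the factor $R/f$ for all weight matrices at once, however large the circuit is.

The constant in Eq. (8) cannot be improved for any gate. Fix a gate and its working point, with RLD information $R\in(0,\infty]$. Consider all circuits with $\bar F>0$ made of $P$ independently parametrized copies of this gate and arbitrary fixed channels. Then

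$$
\lim_{P\to\infty}\ \sup_{\text{circuits}}\ \frac{\bar F^2}{\bar{\mathcal I}}=R . \tag{9}
$$

We prove this for finite $R$ in Appendix B. For $R=\infty$, Appendix D gives a stronger statement: there is an $f>0$, depending only on the gate, such that for every $P$ some circuit has

$$
F=f\mathbb 1,\qquad \bar{\mathcal I}\le 3f/P . \tag{10}
$$

Noise models therefore fall into two classes. For finite $R$, a QFI per parameter of order one always has an accessible fraction of order one. For infinite $R$, that fraction can be of order $1/P$. This division differs from the familiar one between Heisenberg and standard scaling. Erasure and amplitude damping destroy Heisenberg scaling for a phase rotation [10], yet both have $R=\infty$.

We now return to the gradient. In Appendix E we deduce from Eq. (6) that

$$
G^2\le\|H\|^2\sum_jc_j^2,\qquad\text{and}\qquad G^2\le\frac{1+\kappa}{2}\|H\|^2\sum_jR_j\quad\text{if } H\rho H\le\kappa\|H\|^2\rho . \tag{11}
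$$

These bounds replace the estimate $\operatorname{Tr}[\rho g_j^2]\le\|H\|^2F_{jj}$ in Appendix C of the arXiv version of Ref. [1]. That estimate ignores joint measurability, and its derivation uses $\|L^{-1}HL\|\le\|H\|$, which can fail. For example, take $\rho=\operatorname{diag}(1-\theta,\theta)$ and $H=\sigma^x$. For every baseline,

$$
\frac{\operatorname{Tr}[\rho g^2]}{F}\ge\frac{(1-2\theta)^2}{4\theta(1-\theta)},
$$

which diverges as $\theta\to0$. The QFI bound of Ref. [1] for its other estimator, based on the log-derivative trick, is unaffected.

## IV. Example: fluctuating parameters

Let $X$ be a nontrivial Pauli string, and let the angle in $e^{-i\theta X}$ have Gaussian fluctuations of variance $\sigma^2>0$. This amounts to following the ideal gate by the channel [1]

$$
\rho\mapsto(1-\eta)\rho+\eta X\rho X,\qquad 1-2\eta=e^{-2\sigma^2}. \tag{12}
$$

Write $u=\eta(1-\eta)$. On its two-dimensional support, the normalized Choi state and its derivative are

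$$
\tau=\operatorname{diag}(1-\eta,\eta),\qquad\dot\tau=b\,\sigma^x, \tag{13}
$$

with $b=1-2\eta$. The same pair results from applying the gate with $X=\sigma^y$ to $|0\rangle$ at $\theta=0$. Since $\tau^{-1/2}\dot\tau\tau^{-1/2}=b\sigma^x/\sqrt u$, we have $r=c^2=b^2/u$, and hence

$$
R=c^2=\frac{(1-2\eta)^2}{\eta(1-\eta)}=\frac4{e^{4\sigma^2}-1}. \tag{14}
$$

For this gate the bound (8) is saturated by a circuit with no entangling operations:

1. Prepare qubits $1,\dots,P$ as in Eq. (13), each with its own parameter.
2. Add a qubit $0$ in the state $\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|1\rangle$.
3. Rotate all qubits about $z$ by one common, uniformly random, unrecorded angle.

Qubit $0$ serves as a small quantum phase reference [11]. The last step keeps only matrix elements between strings with the same number of ones. With $a=|0\rangle\langle1|$ and $r=b^2/u$, the output is therefore

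$$
\rho=\tau^{\otimes(P+1)},\qquad L_j=\sqrt r\,(a_0^\dagger a_j+a_0a_j^\dagger),\qquad [L_j,\rho]=0,\qquad F=2b^2\,\mathbb 1 . \tag{15}
$$

Half of the initial QFI survives, but all parameters now compete for the same reference qubit.

Measuring $\sigma^x$ on every qubit gives uniformly random signs $x_0,\dots,x_P$ and $\ell_j=2b\sqrt u\,x_0x_j$. Hence $\mathcal I=4ub^2\,\mathbb 1=F^2/r$. We show in Appendix C that for large $P$ nothing does better. Every single-copy measurement satisfies

$$
\operatorname{Tr}\mathcal I\le4b^2(\eta P+1-\eta), \tag{16}
$$

and every collective measurement on $n\le\sqrt P$ copies satisfies

$$
\frac{\operatorname{Tr}\mathcal I}{nP}\le\frac{\bar F^2}{r}\left(1+\frac{15\,n}{u^3\sqrt P}\right). \tag{17}
$$

Equations (15)–(17) hold for any $b>0$ and $0<\eta<1$.

At fixed noise, the accessible fraction of the QFI thus tends to exactly $2\eta(1-\eta)$, and measuring $o(\sqrt P)$ copies together does not raise it. This is so although $\operatorname{Tr}\rho[L_j,L_k]=0$, which makes the full QFI attainable when $n\to\infty$ at fixed $P$ [12].

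Appendix D extends this conclusion to any Pauli rotation followed by Pauli noise, including depolarizing noise. For these gates the limit (9) is unchanged if $\bar{\mathcal I}$ is replaced by the information per copy and per parameter of the best measurement on $n=o(\sqrt P)$ copies.

The same circuit settles the gradient problem for the noise model (12). At fixed $\sigma$ and large $P$, Appendix E gives

$$
\sup_{\text{circuits},\ \|H\|=1}G^2=(1-o(1))\,\frac{4P}{e^{4\sigma^2}-1}. \tag{18}
$$

The worst case is linear in $P$ and decreases with noise, in line with the qualitative picture of Ref. [1]. Its coefficient is however close to $1/\sigma^2$ for weak noise, whereas $F_{jj}\le4$ for every Pauli rotation.

## V. Discussion

We have shown that the gap between the QFI of a noisy circuit and its accessible part is controlled by a property of the single gates, and that the RLD information is exactly that property. Noise does not add information. Rather, a circuit with finite $R$ cannot sustain a large QFI unless a definite part of it is jointly measurable.

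The measurement (6), like the SLDs themselves, depends on a full description of the circuit, and we do not claim that it can be implemented efficiently. The lower bound in Eq. (18) concerns the observables (4), not every method of estimating a gradient. The circuits that establish optimality use perfect fixed channels, so better constants may hold when those channels are restricted.

Two questions remain open. The first is whether Eq. (9) survives collective measurements for gates with non-Pauli noise. The second is how many copies suffice to recover a noise-independent fraction of the QFI of every noisy circuit.

## Appendix A: Bound on $\mathcal I$

We start from Matsumoto's classical simulation of a one-parameter model [13]. Given $(\tau,\dot\tau)$ with finite $r$, diagonalize

$$
K=\tau^{-1/2}\dot\tau\tau^{-1/2}=\sum_ks_k|k\rangle\langle k|
$$

on the support of $\tau$. The positive operators $\tau_k=\sqrt\tau|k\rangle\langle k|\sqrt\tau$ satisfy

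$$
\sum_k\tau_k=\tau,\quad\sum_ks_k\tau_k=\dot\tau,\quad\sum_ks_k\operatorname{Tr}\tau_k=0,\quad\sum_ks_k^2\operatorname{Tr}\tau_k=\operatorname{Tr}[\tau K^2]=r. \tag{A1}
$$

If the pair is an output of gate $j$, then $r\le R_j$. Also $-c_j\tau\le\dot\tau\le c_j\tau$, so $|s_k|\le c_j$. In particular $R_j\le c_j^2$.

We apply this splitting along the circuit. Before gate $j$ the state is a sum of positive branches labelled by $(k_1,\dots,k_{j-1})$. For each nonzero branch, we treat its normalization as a fixed input to gate $j$ and split the output by Eq. (A1). We then restore the weight of the branch and apply $\mathcal N_j$. The new label $s_j$ depends on $k_1,\dots,k_j$.

At the end we have positive operators $\omega_x$, with $x=(k_1,\dots,k_P)$. Summing over $k_P$, then $k_{P-1}$, and so on, we obtain by linearity

$$
\sum_x\omega_x=\rho,\qquad\sum_xs_j(x)\,\omega_x=\partial_j\rho . \tag{A2}
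$$

Under the distribution $\operatorname{Tr}\omega_x$, and conditionally on $k_1,\dots,k_{j-1}$, the label $s_j$ has mean zero and second moment at most $R_j$. The labels are therefore martingale differences, and so are uncorrelated.

Now define the following variant of the pretty good measurement:

$$
M_x=2\int_0^\infty e^{-t\rho}\,\omega_x\,e^{-t\rho}\,dt\ \ge0 . \tag{A3}
$$

The integral converges because $\omega_x\le\rho$, and it solves $\frac12\{M_x,\rho\}=\omega_x$. By Eq. (A2), $\sum_xs_j(x)M_x=L_j$, and $\sum_xM_x$ is the projector on the support of $\rho$. We complete the measurement with the projector on the kernel, labelled by $\boldsymbol s=0$. Since $\operatorname{Tr}[\rho M_x]=\operatorname{Tr}\omega_x$, the outcomes have the distribution considered above. This proves Eq. (6).

Finally, $\mathbb E[s_j\ell_k]=\operatorname{Tr}[L_j\partial_k\rho]=F_{jk}$. Let $\mathsf R=\operatorname{diag}(R_j)$. For a real vector $v$ and $w=\mathsf R^{-1}Fv$,

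$$
0\le\mathbb E\big[(v\cdot\boldsymbol\ell-w\cdot\boldsymbol s)^2\big]\le v^T\mathcal Iv-2w^TFv+w^T\mathsf Rw=v^T(\mathcal I-F\mathsf R^{-1}F)v,
$$

which is Eq. (7).

## Appendix B: Optimality for an arbitrary gate

Let $R<\infty$. Choose an input whose output $(\tau,\dot\tau)$ has $r>0$ close to $R$, and run $P$ copies in parallel. We will transfer the parameters to anticommuting observables, a standard source of incompatibility [14].

The operator $T=\dot\tau\tau^{-1}$ satisfies

$$
\tau T^\dagger=\dot\tau,\qquad\operatorname{Tr}[\tau T]=0,\qquad\operatorname{Tr}[\dot\tau T]=\operatorname{Tr}[\tau T^\dagger T]=r . \tag{B1}
$$

Let $T_j$ act on copy $j$. Fix $r'>r$, and let $\Pi$ be the spectral projector of $\sum_jT_j^\dagger T_j$ on $[0,r'P]$. Then $V_j=T_j\Pi/\sqrt{r'P}$ satisfies $\sum_jV_j^\dagger V_j\le\mathbb 1$.

For $P\ge2$, take anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_P$ on $\mathbb C^d$, and put $K=(\mathbb 1+\sum_jV_j\otimes\gamma_j)/\sqrt2$. The map

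$$
\mathcal N[\omega]=\operatorname{Tr}_{1}\!\Big[K\Big(\omega\otimes\frac{\mathbb 1}d\Big)K^\dagger\Big]+\operatorname{Tr}\Big[\omega\Big(\mathbb 1-\sum_jV_j^\dagger V_j\Big)\Big]\frac{\mathbb 1}{2d}
$$

is completely positive. Expanding it gives

$$
d\,\mathcal N[\omega]=\operatorname{Tr}[\omega]\,\mathbb 1+\frac12\sum_j\operatorname{Tr}[\omega(V_j+V_j^\dagger)]\,\gamma_j+\frac12\sum_{j\ne k}\operatorname{Tr}[\omega V_k^\dagger V_j]\,\gamma_j\gamma_k , \tag{B2}
$$

so it also preserves the trace. We use it as the last channel of the circuit.

We must evaluate Eq. (B2) on $\omega=\tau^{\otimes P}$ and on the derivatives $\omega=\tau^{\otimes P}T_l^\dagger$. In the state $\tau^{\otimes P}$, the observables $T_j^\dagger T_j$ are independent and bounded, with mean $r$. Hoeffding's inequality gives

$$
\|(\mathbb 1-\Pi)\tau^{\otimes P}\|_1\le\big(\operatorname{Tr}[(\mathbb 1-\Pi)\tau^{\otimes P}]\big)^{1/2}=e^{-\Omega(P)} .
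$$

Each of our Hermitian operators $\omega$ is thus exponentially close in trace norm to $\Pi\omega$, $\omega\Pi$ and $\Pi\omega\Pi$. We may therefore delete $\Pi$ from the $O(P^2)$ coefficients in Eq. (B2), with total error $e^{-\Omega(P)}$ in operator norm.

After this deletion, every coefficient of $\gamma_j\gamma_k$ contains a factor $\operatorname{Tr}[\tau T]=0$ or its conjugate. The coefficient of $\gamma_j$ survives only in the $j$th derivative. Hence

$$
d\,\rho=\mathbb 1+E_0,\qquad d\,\partial_j\rho=\sqrt f\,\gamma_j+E_j,\qquad f=\frac{r^2}{r'P},
$$

where $\|E_0\|$ and all $\|E_j\|$ are $e^{-\Omega(P)}$.

Measuring $\gamma_j$ shows that $F_{jj}\ge(1-o(1))f$. On the other hand, every state satisfies $\sum_j\langle\gamma_j\rangle^2\le1$, because $(v\cdot\boldsymbol\gamma)^2=\|v\|^2$ for real $v$. Applying this to the state $M_x/\operatorname{Tr}M_x$ gives $\|\boldsymbol\ell(x)\|^2\le(1+o(1))f$, uniformly over measurements and outcomes. Thus $\bar{\mathcal I}\le(1+o(1))f/P$, and

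$$
\bar F^2/\bar{\mathcal I}\ge(1-o(1))\,r^2/r' .
$$

We let $P\to\infty$, then $r'\to r$, then $r\to R$. Together with Eq. (8), this proves Eq. (9).

## Appendix C: Bounds for the reference-qubit circuit

Label the copies by $\alpha=1,\dots,n$, and let $\mathsf N$ count the ones in all $n(P+1)$ qubits. The state $\rho^{\otimes n}$ is a function of $\mathsf N$, and its derivatives commute with $\mathsf N$. We may thus replace each effect by its diagonal blocks with respect to $\mathsf N$ and split those into rank-one effects, without decreasing $\mathcal I$.

An outcome is now a unit vector $\psi$ with definite $\mathsf N$. Writing $\langle\cdot\rangle$ for expectations in $\psi$, we have

$$
\mathbb E\,|\psi\rangle\langle\psi|=\rho^{\otimes n},\qquad\ell_j=\sum_\alpha\langle L_j^\alpha\rangle,\qquad\operatorname{Tr}\mathcal I=\mathbb E\|\boldsymbol\ell\|^2 .
$$

For a given $\psi$, choose a real unit vector $v$ with $v\cdot\boldsymbol\ell=\|\boldsymbol\ell\|$, and define

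$$
A_\alpha=\sum_{j=1}^Pv_ja_j^\alpha,\qquad C_\alpha=a_0^{\alpha\dagger}A_\alpha+a_0^\alpha A_\alpha^\dagger .
$$

Suppressing $\alpha$, these operators satisfy

$$
A^\dagger A\le\sum_{j=1}^Pa_j^\dagger a_j\le P,\qquad\|[A,A^\dagger]\|\le1,\qquad C^2=A^\dagger A+a_0^\dagger a_0[A,A^\dagger]. \tag{C1}
$$

The first relation follows from the Cauchy–Schwarz inequality, and the second from $[A,A^\dagger]=\sum_jv_j^2\sigma_j^z$.

Let $\Delta_\alpha=\operatorname{diag}(\eta,1-\eta)$ act on the reference qubit of copy $\alpha$. Since $C_\alpha$ flips that qubit, $C_\alpha=\{\Delta_\alpha,C_\alpha\}$. From $\|\boldsymbol\ell\|=\sqrt r\sum_\alpha\langle C_\alpha\rangle$ and Cauchy–Schwarz we get

$$
\|\boldsymbol\ell\|^2\le4rD\sum_\alpha\langle C_\alpha^2\rangle,\qquad D=\sum_\alpha\langle\Delta_\alpha^2\rangle\le n,\qquad\mathbb E D=nu . \tag{C2}
$$

For $n=1$, Eq. (C1) gives $C^2\le\mathsf N$. As $\psi$ has definite $\mathsf N$,

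$$
\operatorname{Tr}\mathcal I\le4r\operatorname{Tr}[\rho\,\Delta^2\mathsf N]=4ru(\eta P+1-\eta),
$$

which is Eq. (16).

For general $n\le\sqrt P$, introduce

$$
Q=\sum_\alpha\big[(1-\eta)A_\alpha A_\alpha^\dagger+\eta A_\alpha^\dagger A_\alpha\big],\qquad S=\sum_\alpha S_\alpha,\qquad S_\alpha=\{A_\alpha,A_\alpha^\dagger\},
$$

and let $z=\|Q\psi\|$. By Eq. (C1), both $\sum_\alpha C_\alpha^2-Q$ and $S-2Q$ have norm at most $n$. Hence

$$
\sum_\alpha\langle C_\alpha^2\rangle\le z+n,\qquad\|S\psi\|\le2z+n . \tag{C3}
$$

It remains to show that $z$ is not much larger than $uP$, although $v$ depends on $\psi$. Let $\mu$ range over the $2n$ pairs

$$
(t_{j\mu},B_\mu)=\big((1-\eta)a_j^\alpha,\ A_\alpha^\dagger\big)\quad\text{or}\quad\big(\eta\,a_j^{\alpha\dagger},\ A_\alpha\big).
$$

Then $Q=\sum_jv_j\sum_\mu t_{j\mu}B_\mu$, and Cauchy–Schwarz in $j$ yields

$$
z^2\le\sum_{\mu,\nu}\langle B_\mu^\dagger W_{\mu\nu}B_\nu\rangle,\qquad W_{\mu\nu}=\sum_jt_{j\mu}^\dagger t_{j\nu}.
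$$

The operators $W_{\mu\nu}$ do not depend on $v$. Their means in $\rho^{\otimes n}$ vanish for $\mu\ne\nu$, and equal $(1-\eta)uP$ or $\eta uP$ for the two kinds of diagonal entry. Let $\widetilde W_{\mu\nu}$ be $W_{\mu\nu}$ minus its mean. We obtain

$$
z^2\le uP\langle Q\rangle+\sum_{\mu,\nu}\big|\langle B_\mu^\dagger B_\nu\widetilde W_{\mu\nu}\rangle\big|+\sum_{\mu,\nu}\big|\langle B_\mu^\dagger[W_{\mu\nu},B_\nu]\rangle\big| . \tag{C4}
$$

The last sum is at most $8n^2P$, since $\|B_\mu\|\le\sqrt P$ and $\|[W_{\mu\nu},B_\nu]\|\le2\sum_j|v_j|\le2\sqrt P$.

For the middle sum, put $w^2=\sum_{\mu,\nu}\|\widetilde W_{\mu\nu}\psi\|^2$. In the product state $\rho^{\otimes n}$, each $\widetilde W_{\mu\nu}$ is a sum of $P$ independent centred terms with second moment at most one. Hence $\mathbb Ew\le2n\sqrt P$. Moreover,

$$
\sum_{\mu,\nu}\|B_\nu^\dagger B_\mu\psi\|^2\le\sum_{\alpha\ne\beta}\langle S_\alpha S_\beta\rangle+2P\langle S\rangle\le(\|S\psi\|+P)^2 .
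$$

Here the first term collects indices from different copies, whose operators commute, and the second bounds indices from the same copy. By Cauchy–Schwarz and Eq. (C3), the middle sum is at most $(2z+2P)w$.

Equation (C4) now gives $z^2\le(uP+2w)z+2Pw+8n^2P$. It follows that $z\le uP+2w+(2w+8n^2)/u$. Since $u\le1/4$,

$$
z+n\le uP+\frac{3w+9n^2}{u}.
$$

Inserting this in Eqs. (C2) and (C3) and averaging, we find

$$
\operatorname{Tr}\mathcal I\le4r\Big[nu^2P+\frac nu\big(6n\sqrt P+9n^2\big)\Big]\le4ru^2nP\Big(1+\frac{15n}{u^3\sqrt P}\Big).
$$

As $\bar F=2ru$, this is Eq. (17).

## Appendix D: Reductions to a qubit

*Infinite $R$.* Let $\tau$ be the normalized Choi state of the gate. Positivity on both sides of the working point forces the block of $\dot\tau$ on $\ker\tau$ to vanish. Since the support condition fails, there are unit vectors $|0\rangle$ in the support and $|1\rangle$ in the kernel with $b=\langle1|\dot\tau|0\rangle>0$.

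Project on their span, and reset to $|0\rangle$ if the projection fails. This channel maps $(\tau,\dot\tau)$ to $(|0\rangle\langle0|,b\sigma^x)$. A bit flip with probability $\eta=1/(2P)$ then produces the pair (13). Equations (15) and (16) give $F=2b^2\mathbb 1$ and $\operatorname{Tr}\mathcal I\le6b^2$. This is Eq. (10) with $f=2b^2$.

*Pauli noise.* We may take $\theta=0$ by undoing the ideal rotation beforehand. If $R=\infty$, the reduction above with fixed small $\eta$ gives a pair (13) with arbitrarily large $b^2/u$. Suppose then that $R<\infty$.

The Choi matrix $J$ is diagonal in the Bell basis, and $\dot J$ only couples pairs of Bell states whose Pauli labels differ by $X$. Thus $\dot JJ^{-1}\dot J$ is Bell diagonal, its partial trace is proportional to the identity, and the normalized Choi state $\tau$ has $r=R$.

Let $Y$ be a Pauli string anticommuting with $X$, and $\bar Y$ its complex conjugate. Conjugation by $Y\otimes\bar Y$ fixes $\tau$ and reverses the signs of $\dot\tau$ and $T=\dot\tau\tau^{-1}$. For small $\epsilon>0$, apply the isometry

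$$
\psi\mapsto\sqrt{\mathbb 1-\epsilon^2T^\dagger T}\,\psi\otimes|0\rangle+\epsilon\,T\psi\otimes|1\rangle
$$

and keep only the new qubit. By the sign symmetry, its state is diagonal and its derivative is off-diagonal. After a phase rotation, Eq. (B1) shows that it has the form (13), with $\eta=\epsilon^2R$ and $b=\epsilon R+O(\epsilon^3)$. Hence $b^2/u\to R$ as $\epsilon\to0$.

In either case, Eq. (17) shows that the limit inferior in the $n$-copy version of Eq. (9) is at least $R$ when $n=o(\sqrt P)$. The opposite inequality follows by applying the measurement (6) to each copy.

## Appendix E: Bounds on $G$

By scaling we may take $\|H\|=1$. With the measurement (6), form the effects

$$
M_{x,\pm}=\tfrac14(\mathbb 1\pm H)M_x(\mathbb 1\pm H),
$$

labelled by $y_j=\pm s_j(x)$. They sum to $(\mathbb 1+H^2)/2\le\mathbb 1$, and we give the remaining effect the label zero. The first-moment operators are $\frac12\{H,L_j\}$, so this is a joint measurement of the observables (4) with $\lambda_j=0$.

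The bound $|y_j|\le c_j$ gives the first inequality in Eq. (11). The second follows from

$$
\mathbb E[y_j^2]=\tfrac12\operatorname{Tr}\Big[(\rho+H\rho H)\sum_xs_j(x)^2M_x\Big]\le\frac{1+\kappa}2R_j .
$$

For the lower bound, add a maximally mixed spectator qubit to any circuit, and let $H$ be its $\sigma^z$. Then $g_j=(\sigma^z+\lambda_j)\otimes L_j$. The two diagonal blocks $M_x^\pm$ of any joint measurement are measurements on the original register, with $\sum_xy_j(x)M_x^\pm=(\lambda_j\pm1)L_j$. Consequently

$$
\operatorname{Tr}F=\frac12\sum_{x,j}y_j(x)\operatorname{Tr}\big[(M_x^+-M_x^-)\,\partial_j\rho\big]\le\sqrt{\mathbb E\|\boldsymbol y\|^2}\,\sqrt{P\,\bar{\mathcal I}},
$$

where we used Cauchy–Schwarz with the weights $\frac12\operatorname{Tr}[M_x^\pm\rho]$. Thus $G^2\ge P\bar F^2/\bar{\mathcal I}$. Equation (17) with $n=1$, together with Eqs. (11) and (14), proves Eq. (18).
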